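# Predictions in Place of Composition: Private Quantile Release for Recurring Individuals

Claude

*Autonomous unpublished manuscript*

## Abstract

When differentially private statistics are published repeatedly about the same people, composition makes the error grow with the number of releases. We ask whether the predictions used by learning-augmented private algorithms can prevent this. For quantile release with priors, we show that the number of rounds can be replaced by the cumulative log-loss of the priors. Given a bound $B$ on this loss, one quantile per round can be released for unboundedly many adaptively chosen rounds. With probability $1-\beta$, the maximum rank error is $O((B+\log\frac1\beta)/\varepsilon)$ under pure privacy and $O(\sqrt{(B+\log\frac1\beta)/\rho})$ under concentrated privacy. Both rates are optimal, privacy holds however bad the predictions are, and $m$ quantiles per round cost only a $\operatorname{polylog}(m)$ factor. Our main tool is an online counterpart of the exponential mechanism for arbitrary low-sensitivity losses. For such losses we also determine which error growth rates pure privacy permits when no bound $B$ is known.

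## 1 Introduction

Many statistics are published again and again about one population, such as the monthly median income of a survey panel. A differentially private (DP) release must then protect each person's entire history. The usual solution divides the privacy budget among the $T$ rounds, so the error grows like $T$ or $\sqrt T$. Yet repeated statistics are often easy to forecast.

Khodak et al. (2023) show how to use forecasts in quantile release. They give the exponential mechanism (EM) a prior and bound its rank error by $\frac2\varepsilon(U+\log\frac1\beta)$, where $e^{-U}$ is the prior mass of the correct answers. Their sequential application assumes that nobody appears in two datasets, and otherwise falls back on composition. Even perfect predictions then leave a bound proportional to $T/\varepsilon$. We ask:

> *When the same individuals recur, can the cumulative prediction loss $\sum_tU_t$ take the place of the number of rounds?*

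Offline, the answer is immediate. One EM over all $T$ answers, with the product prior and the maximum error as its loss, has error $\frac2\varepsilon(\sum_tU_t+\log\frac1\beta)$. However, its first answer depends on the last dataset. Online, the established approach is to test each prediction privately and pay for those that fail. This reveals when the failures occur, which forces error $\Omega(\log(T)/\varepsilon)$ even if $\sum_tU_t$ is constant (Proposition 4.2).

We show that the offline rate is nevertheless attainable online. Our contributions are:

1. An **online exponential mechanism** for adaptive selection queries with arbitrary priors. Given a bound on the total prediction loss, it matches the offline guarantee up to a constant, with no dependence on the horizon (Theorem 3.3).
2. A **multiple-quantile algorithm** with error linear in the total loss under pure DP and proportional to its square root under concentrated DP, at a $\operatorname{polylog}(m)$ overhead (Theorem 3.5).
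3. **Matching lower bounds** for one quantile per round, valid for every sequence of atomless priors with bounded support (Theorem 4.1).
4. A **summability criterion** for unknown total loss $S$. For general selection queries, error $O(S\log^2S)$ is achievable at all times but $O(S\log S)$ is not (Theorem 4.3).

## 2 Related work

Our prediction measure and the sequential release problem come from Khodak et al. (2023), who build on the EM (McSherry & Talwar, 2007) and the multiple-quantile method of Kaplan et al. (2022). Imola et al. (2025) improve the prediction-free bound for well-separated quantiles. Applying any of these to recurring individuals requires composition.

The closest earlier way to save budget through predictions is the sparse vector technique (Dwork et al., 2009). It has error $O(c\log(T/\beta)/\varepsilon)$ when at most $c$ of $T$ tests come close to failing (Dwork & Roth, 2014, Section 3.6). Chatzikokolakis et al. (2014) use a predict-and-test scheme for location traces. Cohen & Lyu (2023) charge general private algorithms only for outputs that differ from a predicted one, under approximate DP. These methods charge for publicly visible events, whereas our charges stay hidden. Mundra et al. (2026) predict which queries will arrive, not their answers. Steinke & Ullman (2016), Ghazi et al. (2021), and Dagan & Kur (2022) remove union-bound factors for numerical queries, but pay for every query. To our knowledge, no earlier online guarantee depends on cumulative log-loss alone.

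We borrow several ideas. Shifting one hidden random variable between neighboring inputs is the central step of the sparse vector analysis. Enforcing a promise by a low-sensitivity truncation is in the spirit of Blocki et al. (2013). We also use the martingale accounting of Feldman & Zrnic (2021), chaining as in Błasiok et al. (2019), bisection by prior mass (Mehlhorn, 1975), and packing arguments (Hardt & Talwar, 2010).

## 3 Replacing composition with predictions

### 3.1 Problem formulation

A database $X$ holds one record for each of $n$ individuals, with $n$ public. Neighboring databases differ in one record. In round $t$, an analyst who has seen all earlier outputs picks a real function of a record, such as income in month $t$. Its values form the dataset $\mathbf x_t\in\mathbb R^n$, so one individual can affect every round.

The analyst also picks quantiles $q_{t,1},\dots,q_{t,m}\in(0,1)$ and probability measures $\mu_{t,1},\dots,\mu_{t,m}$ on $\mathbb R$. The algorithm then releases $o_{t,1},\dots,o_{t,m}$. Writing $\operatorname{rank}_{\mathbf x}(o)$ for the number of entries below $o$, the error is
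$$\operatorname{Gap}_q(\mathbf x,o)=|\operatorname{rank}_{\mathbf x}(o)-\lfloor qn\rfloor|.$$

**Definition 3.1.** Let $P,P'$ be the laws of the transcript on neighboring databases. An algorithm is **$\varepsilon$-DP** if $P\le e^\varepsilon P'$. It is **$\rho$-zCDP** if the Rényi divergences satisfy $D_\lambda(P\|P')\le\lambda\rho$ for all $\lambda>1$. The inequalities must hold for all neighbors, all analysts, and all finite numbers of rounds.

We may take the analyst to be deterministic. Bun & Steinke (2016) show that $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP, and that it gives $D_\lambda\le k^2\lambda\rho$ for databases differing in $k$ records.

**Definition 3.2.** For a public tolerance $\tau\ge0$, the **prediction losses** are
$$U_{t,i}=-\log\mu_{t,i}\{o:\operatorname{Gap}_{q_{t,i}}(\mathbf x_t,o)\le\tau\},\qquad W_t=\log\Big(1+\sum_{i=1}^m(e^{U_{t,i}}-1)\Big),\qquad S_t=\sum_{s\le t}W_s.$$

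At $\tau=0$, $U_{t,i}$ is the measure $U^{(q)}_{\mathbf x}$ of Khodak et al. (2023). The loss $W_t$ is at most their multiple-quantile measure $\log\sum_ie^{U_{t,i}}$, with equality for $m=1$. Unlike that measure, it vanishes for perfect predictions at every $m$.

### 3.2 Warm-up: One quantile per round

We solve a more general problem. A **selection query** consists of a prior $\mu_t$ on some outcome space and a real loss $g_t(X,o)$ that changes by at most one between neighbors. We usually suppress $X$. The query's prediction loss is $u_t=-\log\mu_t(g_t\le0)$.

Given a prior $\mu$ and a function $F\ge0$ with $\mu(F=0)>0$, define
$$k=-\int_0^1\log\mu(F\le r)\,dr,\qquad h=\min\{1,(2-F)_+\},\qquad w=he^{-k(1-h)},\qquad P_F=\frac{w^2\mu}{\int w^2d\mu}.\tag{1}$$
This resembles an EM whose inverse temperature is the prediction loss itself. A perfect prior is left unchanged, and outcomes with $F\ge2$ are never released.

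To serve several accuracy levels at once, we keep **accounts** $j=0,1,\dots$ (finitely or infinitely many), with budgets $B_j>0$ and accuracies $0<\alpha_0\le\alpha_1\le\cdots$. Each query names a nonempty set $J_t$ of accounts. Given a cost function $\kappa$, account $j$ is **solvent** at time $t$ if $\sum_{s\le t:\,j\in J_s}\kappa(u_s)\le B_j$.

> **Algorithm 1: Online exponential mechanism**
>
> Draw a secret $\xi\ge0$ once. On query $t$:
>
> 1. For $j\in J_t$, let $\theta_{t,j}$ be the least $r\ge0$ with $\sum_{s\le t:\,j\in J_s}\kappa(-\log\mu_s(g_s\le r))\le B_j$.
> 2. Set $F_t=\sup_{j\in J_t}\frac6{\alpha_j}\big(\min\{g_t,\ \alpha_j-\theta_{t,j}\}-\frac{\alpha_j}2-\xi\big)_+$.
> 3. Release $o_t\sim P_{F_t}$, using the prior $\mu_t$ in (1).

The secret $\xi$ makes the hard cutoff in (1) compatible with pure DP, so accuracy needs no union bound. The truncation by $\alpha_j-\theta_{t,j}$ makes an overdrawn account gradually lose its influence. The algorithm never announces that this has happened.

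**Theorem 3.3** (proof in Appendix A.2). *Let $\beta\in(0,\frac12]$ and configure Algorithm 1 in one of two ways:*

- *(i) $\kappa(u)=u$, $\xi$ is exponential with rate $\varepsilon/2$, $\sum_jB_j/\alpha_j\le\varepsilon/200$, and $\alpha_0\ge\frac{12}\varepsilon\log\frac1\beta$.*
- *(ii) $\kappa(u)=u+u^2$, $\xi$ is the Euclidean norm of a $\mathcal N(0,\frac6\rho I_3)$ vector, $\sum_jB_j/\alpha_j^2\le\rho/200^2$, and $\alpha_0\ge50\sqrt{\log(1/\beta)/\rho}$.*

*Then the following hold.*

1. *The algorithm is $\varepsilon$-DP in case (i) and $\rho$-zCDP in case (ii).*
2. *The event $\xi\le\alpha_0/6$ has probability at least $1-\beta$. On it, $g_t(o_t)<\alpha_j$ for every $t$ and every $j\in J_t$ that is solvent at time $t$.*
3. *Given $\xi$ and the past, $\Pr\{o_t\in E\}\ge\mu_t(E)$ for every measurable $E\subseteq\{g_t\le0\}$.*

Taking one account and $g_t=\operatorname{Gap}_{q_t}(\mathbf x_t,\cdot)-\tau$ answers our question for pure DP.

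**Corollary 3.4.** *For $m=1$ and any $B>0$ there is an $\varepsilon$-DP algorithm such that, with probability at least $1-\beta$, every round with $S_t\le B$ has*
$$\operatorname{Gap}_{q_t}(\mathbf x_t,o_t)\le\tau+\frac{200}\varepsilon\max\Big\{B,\log\frac1\beta\Big\}.$$

Since the gap takes at most $n+1$ values, a round requires only sorting, $O(n)$ further operations including evaluations of the prior's CDF, and one sample from the prior restricted to an interval.

### 3.3 Multiple quantiles per round

Applying Theorem 3.3 to each quantile separately has two weaknesses. It charges $\sum_iU_{t,i}$, which can be nearly $mW_t$. Under zCDP it also charges large losses quadratically. The order structure of quantiles lets us remove both.

**Theorem 3.5** (proof in Appendices A.3 and A.4). *There is an absolute constant $C$ with the following property. For all $m\ge1$, $\tau\ge0$, $B\ge1$, and $\beta\in(0,\frac12]$, there are an $\varepsilon$-DP algorithm and a $\rho$-zCDP algorithm such that, with probability at least $1-\beta$, every round with $S_t\le B$ has*
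$$\max_i\operatorname{Gap}_{q_{t,i}}(\mathbf x_t,o_{t,i})\le3\tau+\begin{cases}C\log^3(2m)\,\dfrac{B+\log(1/\beta)}\varepsilon&\text{under }\varepsilon\text{-DP},\\[3mm]C\log^{5/2}(2m)\sqrt{\dfrac{B+\log(1/\beta)}\rho}&\text{under }\rho\text{-zCDP}.\end{cases}$$

The bounds do not involve the number of rounds, the number of individuals, or the range of the data.

The algorithm runs $m$ binary searches in parallel, each bisecting the mass of its own prior. Algorithm 1 answers the comparisons in each step jointly, from coarse to fine. A step is free if all the points it examines are within tolerance. An exponential moment bound shows that only $O(B+\log\frac1\beta)$ steps are ever charged.

## 4 Optimality and robustness

### 4.1 Lower bounds

The next result shows that the total loss governs the error whether it is spread over many rounds or concentrated in a few. In this subsection $m=1$, $q_t=\frac12$, $\tau=0$, $n$ is even, and $g\in\{1,\dots,n/2\}$.

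**Theorem 4.1** (proof in Appendix B.1). *Fix atomless priors $\mu_1,\dots,\mu_T$ with bounded support and positive integers $k_1,\dots,k_T$ with $S=\sum_t\log k_t>0$. Suppose that on every database with $U_t=\log k_t$ for all $t$, an algorithm has all gaps below $g$ with probability at least $1-\beta\ge\frac34$. Let $\Lambda=S+\log\frac1{3\beta}$. Then $\varepsilon$-DP forces $g\ge\frac\Lambda{2\varepsilon}$, and $\rho$-zCDP forces $g\ge\frac14\sqrt{\Lambda/\rho}$.*

Thus Corollary 3.4 and the $m=1$ case of Theorem 3.5 are optimal up to constants, until they reach the trivial bound $n$. In contrast, schemes that publish a point prediction whenever it is correct must depend on the horizon.

**Proposition 4.2** (proof in Appendix B.1). *Let $T\ge2$ and let all priors be uniform on $(0,1]$. Suppose that whenever $S_T\le\log3$, with probability at least $\frac34$ an algorithm has all gaps below $g$ and releases $\frac12$ in every round where $\frac12$ has gap zero. Then $\varepsilon$-DP forces $g\ge\frac{\log T}{2\varepsilon}$, and $\rho$-zCDP forces $g\ge\frac14\sqrt{\log(T)/\rho}$.*

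On these inputs our error is $O(1/\varepsilon)$ or $O(1/\sqrt\rho)$.

### 4.2 Unknown prediction loss

The offline EM needs no bound $B$ in advance. Online, doing without one has a cost.

**Theorem 4.3** (proof in Appendix B.2). *Let $A:[0,\infty)\to(0,\infty)$ be nondecreasing, $\varepsilon\le1$, and $\beta\le\frac1{20}$. Call an algorithm for selection queries **$A$-accurate** if, for every database and analyst, with probability at least $1-\beta$ we have $g_t(o_t)\le A(\sum_{s\le t}u_s)$ at all times when the sum is finite.*

1. *If $\sum_{k\ge0}1/A(k)\le\varepsilon/800$ and $A(0)\ge\frac{12}\varepsilon\log\frac1\beta$, then an $A$-accurate $\varepsilon$-DP algorithm exists.*
2. *If an $A$-accurate $\varepsilon$-DP algorithm exists, then $\sum_{k\ge1}1/(A(k)+2/\varepsilon)\le6\varepsilon$.*

Hence some constant multiple of $A$ is achievable if and only if $\sum_k1/A(k)<\infty$. The first part applies to quantiles. The second concerns general losses, and we do not claim it for quantiles.

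### 4.3 Hedging against poor priors

Khodak et al. (2023) obtain robustness by mixing each prediction with a trusted prior $\pi_t$, such as a Cauchy distribution. A fixed mixing weight could add loss linear in $t$, so we give $\pi_t$ weight $(t+1)^{-2}$. Since $\prod_{t\ge1}(1-(t+1)^{-2})=\frac12$, the mixtures have cumulative loss at most
$$\tilde S_t=2+\sum_{s\le t}\min\{U_s(\mu_s),\ U_s(\pi_s)+2\log(s+1)\},$$
where $U_s(\cdot)$ is the loss of the indicated prior. Theorem 4.3 gives the following.

**Corollary 4.4.** *For $m=1$, $\varepsilon\le1$, and $\beta\le\frac1{20}$, there is an $\varepsilon$-DP algorithm that knows neither the horizon nor the prediction quality and, with probability at least $1-\beta$, has*
$$\operatorname{Gap}_{q_t}(\mathbf x_t,o_t)\le\tau+O\Big(\frac{\tilde S_t\log^2\tilde S_t+\log(1/\beta)}\varepsilon\Big)\quad\text{for all }t.$$

With perfect predictions the error stays bounded forever. With arbitrary predictions it is within logarithmic factors of the bound from composing EMs with the trusted priors.

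## 5 Conclusion

For recurring individuals, the cumulative log-loss of the priors plays the role that the number of queries plays in composition. Several questions remain. We have not shown that the powers of $\log m$ in Theorem 3.5 are optimal, and its algorithm searches sets of size exponential in $m$. That theorem also needs $B$ in advance. Finally, our constants are not optimized, and we have not evaluated the algorithms empirically.

## References

- Błasiok, Bun, Nikolov, Steinke. Towards instance-optimal private query release. SODA, 2019.
- Blocki, Blum, Datta, Sheffet. Differentially private data analysis of social networks via restricted sensitivity. ITCS, 2013.
- Bun, Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.
- Chatzikokolakis, Palamidessi, Stronati. A predictive differentially-private mechanism for mobility traces. PETS, 2014.
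- Cohen, Lyu. The target-charging technique for privacy analysis across interactive computations. NeurIPS, 2023.
- Dagan, Kur. A bounded-noise mechanism for differential privacy. COLT, 2022.
- Dwork, Naor, Reingold, Rothblum, Vadhan. On the complexity of differentially private data release. STOC, 2009.
- Dwork, Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.
- Feldman, Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS, 2021.
- Ghazi, Kumar, Manurangsi. On avoiding the union bound when answering multiple differentially private queries. COLT, 2021.
- Hardt, Talwar. On the geometry of differential privacy. STOC, 2010.
- Imola, Boninsegna, Keller, Aamand, Roy Chowdhury, Pagh. Differentially private quantiles with smaller error. arXiv:2505.13662, 2025.
- Kaplan, Schnapp, Stemmer. Differentially private approximate quantiles. ICML, 2022.
- Khodak, Amin, Dick, Vassilvitskii. Learning-augmented private algorithms for multiple quantile release. ICML, 2023.
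- McSherry, Talwar. Mechanism design via differential privacy. FOCS, 2007.
- Mehlhorn. Nearly optimal binary search trees. Acta Informatica, 1975.
- Mundra, Sealfon, Sun, Liu. LAPRAS: Learning-augmented private answering for linear query streams. arXiv:2605.01960, 2026.
- Steinke, Ullman. Between pure and approximate differential privacy. Journal of Privacy and Confidentiality, 2016.

## A Section 3 details

### A.1 Two one-sided divergence bounds

**Lemma A.1.** *Let $F,F'\ge0$ satisfy $F-\gamma\le F'\le F$, and let $u=-\log\mu(F=0)<\infty$. Then*
$$P_F\le e^{8\gamma u}P_{F'}\qquad\text{and}\qquad D_\lambda(P_F\|P_{F'})\le120\lambda\gamma^2(u+u^2)\quad\text{for all }\lambda>1.$$

*Proof.* Let $k,h,w$ and $k',h',w'$ be given by (1). Norms and inner products are in $L^2(\mu)$. The function $\Phi(r)=-\log\mu(F\le r)$ is nonincreasing, so $\Phi(1)\le k\le u$. Hence
$$\|w\|^2\ge\mu(F\le1)\ge e^{-k}\qquad\text{and}\qquad\mu(F>1)\le1-e^{-k}\le u.\tag{2}$$
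The hypothesis gives $k\ge k'\ge\int_\gamma^{1+\gamma}\Phi\ge k-\gamma u$ and $h\le h'\le h+\gamma1_{F>1}$.

We join $w$ to $w'$ by a path $w_z$. For $z\in[0,1]$, move $h$ linearly to $h'$ with $k$ fixed. For $z\in[1,2]$, move $k$ linearly to $k'$ with $h'$ fixed. Since $e^{kh}\le1+khe^{kh}$, the function $w=he^{-k(1-h)}$ satisfies
$$0\le\partial_hw=kw+e^{-k}e^{kh}\le2kw+e^{-k},\qquad0\le-\partial_kw\le w.$$
Thus $w_z\le1$ is nondecreasing in $z$, and
$$\dot w_z\le2\gamma uw_z+\gamma e^{-k}1_{F>1}\ \text{ on the first leg},\qquad\dot w_z\le\gamma uw_z\ \text{ on the second}.$$
By (2), $\frac d{dz}\log\|w_z\|^2=2\langle w_z,\dot w_z\rangle/\|w_z\|^2$ is at most $6\gamma u$ on the first leg and $2\gamma u$ on the second. As $w\le w'$, this proves the first claim.

The unit vector $w_z/\|w_z\|$ moves at speed at most $\|\dot w_z\|/\|w_z\|$. By (2), this is at most $2\gamma u+\gamma\sqrt u$ on the first leg and $\gamma u$ on the second. With $L=dP_F/dP_{F'}$ we obtain
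$$\mathbb E_{P_{F'}}(\sqrt L-1)^2=\Big\|\frac w{\|w\|}-\frac{w'}{\|w'\|}\Big\|^2\le\gamma^2(3u+\sqrt u)^2\le10\gamma^2(u+u^2).\tag{3}$$

Put $\Delta=8\gamma u$, so $L\le e^\Delta$. If $\lambda\Delta\ge1$, then $D_\lambda\le\Delta\le\lambda\Delta^2$, which suffices. Otherwise, for $0\le y\le e^\Delta$,
$$y^\lambda-1-\lambda(y-1)\le e\lambda(\lambda-1)(y\log y-y+1)\le12\lambda(\lambda-1)(\sqrt y-1)^2.$$
For the first inequality, both sides and their derivatives vanish at $1$, and their second derivatives are ordered because $y^{\lambda-1}\le e$. For the second, $\log y\le2(\sqrt y-1)$ gives $y\log y-y+1\le(2\sqrt y+1)(\sqrt y-1)^2$, and $e(2\sqrt e+1)<12$. Substituting $y=L$ and using (3) yields
$$\mathbb E_{P_{F'}}L^\lambda\le1+120\lambda(\lambda-1)\gamma^2(u+u^2).$$
Taking logarithms and dividing by $\lambda-1$ finishes the proof. ∎

**Lemma A.2.** *If $\xi$ is the norm of a $\mathcal N(0,\sigma^2I_3)$ vector, then the laws of $\xi+1$ and $\xi$ satisfy $D_\lambda(\xi+1\|\xi)\le3\lambda/\sigma^2$.*

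*Proof.* The density of $\xi/\sigma$ is $p(z)=\sqrt{2/\pi}\,z^2e^{-z^2/2}\le z$ on $z>0$. Put $s=1/\sigma$ and $b=\lambda-1$. We have
$$\lambda z^2-b(z+s)^2=(z-bs)^2-b\lambda s^2.$$
The Taylor bound $(1+y)^{-2b}\le1-2by+b(2b+1)y^2$ for $y\ge0$ gives
$$z^{2\lambda}(z+s)^{-2b}\le(z-bs)^2+b\lambda s^2.$$
Therefore
$$\begin{aligned}\int_0^\infty\frac{p(z)^\lambda}{p(z+s)^b}\,dz&\le e^{b\lambda s^2/2}\sqrt{\frac2\pi}\int_{-bs}^\infty(y^2+b\lambda s^2)e^{-y^2/2}\,dy\\&\le e^{b\lambda s^2/2}\Big(1+\frac{b^2s^2}2+2b\lambda s^2\Big)\le e^{3b\lambda s^2}.\qquad∎\end{aligned}$$

### A.2 Proof of Theorem 3.3

The sum defining $\theta_{t,j}$ is nonincreasing and right-continuous in $r$ and tends to zero, so $\theta_{t,j}$ exists. For a fixed query history it has sensitivity one, because neighbors satisfy $\{g_s(X,\cdot)\le r\}\subseteq\{g_s(X',\cdot)\le r+1\}$.

**The total charge is bounded on every input.** Fix $X$, $\xi$, and a finite history. Call $j\in J_t$ *active* at time $t$ if $\theta_{t,j}\le\alpha_j/2$. Inactive accounts contribute zero to $F_t$, so $F_t\equiv0$ if none is active.

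Otherwise let $j(t)$ be the least active account. Since the $\alpha_j$ are nondecreasing, $F_t$ vanishes on $\{g_t\le\alpha_{j(t)}/2\}$. Hence
$$v_t:=-\log\mu_t(F_t=0)\le-\log\mu_t(g_t\le\alpha_{j(t)}/2).$$
Applying the definition of $\theta_{t,j}$ at the last time with $j(t)=j$ gives
$$\sum_{t:\,j(t)=j}\kappa(v_t)\le B_j\qquad\text{for every }j.\tag{4}$$
In particular $v_t<\infty$, so $P_{F_t}$ is defined.

**Privacy.** Let $F'_t$ be computed from the same history, a neighbor $X'$, and the secret $\xi+1$. The quantity $\min\{g_t,\alpha_j-\theta_{t,j}\}$ has sensitivity one. So the expression inside each positive part decreases by an amount in $[0,2]$, and the terms that were inactive for $X$ remain zero. If no account is active then $F_t=F_t'\equiv0$. Otherwise
$$F_t-\frac{12}{\alpha_{j(t)}}\le F_t'\le F_t.$$
Let $L_t=\frac{dP_{F_t}}{dP_{F'_t}}(o_t)$ and let $p$ be the density of $\xi$. Compare the law of $(\xi+1,\text{transcript})$ under $X$ with the law of $(\xi,\text{transcript})$ under $X'$. Their likelihood ratio is
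$$\frac{p(\xi)}{p(\xi+1)}\prod_tL_t.$$
By post-processing it suffices to bound the divergence between these joint laws.

In case (i) the first factor is $e^{\varepsilon/2}$. By Lemma A.1 and (4), the product is at most $\exp(96\sum_jB_j/\alpha_j)\le e^{\varepsilon/2}$.

In case (ii) let $d_t=D_\lambda(P_{F_t}\|P_{F_t'})$, which is determined by $\xi$ and the past. By Lemma A.1 and (4), every history has
$$\sum_td_t\le120\cdot144\,\lambda\sum_jB_j/\alpha_j^2\le\lambda\rho/2.$$
Given $\xi$, the process $\prod_{s\le t}(L_se^{-d_s})^{\lambda-1}$ is a mean-one martingale under $X$. Thus $\mathbb E[\prod_tL_t^{\lambda-1}\mid\xi]\le e^{(\lambda-1)\lambda\rho/2}$. By Lemma A.2 with $\sigma^2=6/\rho$, the first factor adds at most $\lambda\rho/2$ to the divergence. This proves part 1.

**Accuracy.** In case (i), $\Pr\{\xi>\alpha_0/6\}=e^{-\varepsilon\alpha_0/12}\le\beta$. In case (ii), $(\alpha_0/6)^2\ge10\sigma^2\log\frac1\beta$ and $\mathbb Ee^{\xi^2/(4\sigma^2)}=2^{3/2}$. Markov's inequality bounds the probability by $2^{3/2}\beta^{5/2}\le\beta$.

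Suppose $\xi\le\alpha_0/6$ and $j\in J_t$ is solvent, so that $\theta_{t,j}=0$. The released outcome has $F_t(o_t)<2$, whence
$$\min\{g_t(o_t),\alpha_j\}<\frac{\alpha_j}2+\xi+\frac{\alpha_j}3\le\alpha_j.$$
This proves part 2. Part 3 holds because the weight in (1) is at most one everywhere and equals one on $\{g_t\le0\}$. ∎

### A.3 Comparing many points with their target ranks

Fix $\eta>0$ and an integer $N\ge1$, both to be chosen later, and put
$$M=3m,\qquad\ell=\lceil\log_2M\rceil,\qquad R=\tau+(\ell+1)\eta.$$
A **call** in round $t$ consists of points $z_1\le\dots\le z_M$ and target ranks $n_1,\dots,n_M\in\{0,\dots,n\}$. Its true answer is the vector $y$ with $y_i=\operatorname{rank}_{\mathbf x_t}(z_i)-n_i$. The call is **free** if $\|y\|_\infty\le\tau$.

We use the variation norm $\|y\|_V=|y_1|+\sum_{i<M}|y_{i+1}-y_i|$, which dominates $\|y\|_\infty$. Replacing one record changes $y$ by plus or minus the indicator of an interval of indices, a vector of variation at most two. Also $\|y\|_V\le2Mn$.

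For $j\ge0$ let $D_j=2^j\eta$ and $r_j=\tau+(\ell-j)_+\eta$. Let $d_j(v)$ be the $\|\cdot\|_V$-distance from $v$ to the cube $[-r_j,r_j]^M$.

**Lemma A.3.** *There are finite sets $\mathcal C_j\subset\mathbb R^M$ such that $d_{j+1}(v)\le D_{j+1}$ implies $d_j(v-c)\le D_j/2$ for some $c\in\mathcal C_j$. The numbers $b_j=\log(4|\mathcal C_j|)$ are $O(2^j\ell)$ for $j<\ell$ and $O(2^\ell)$ for $j\ge\ell$.*

*Proof.* Choose $e\in\mathbb R^M$ with $\|e\|_V\le2D_j$ and $\|v-e\|_\infty\le r_{j+1}$.

For $j\ge\ell$ we have $r_j=r_{j+1}$. Take $\mathcal C_j$ to be a $D_j/2$-net, in $\|\cdot\|_V$, of the ball of radius $2D_j$. The volume bound gives $|\mathcal C_j|\le9^M$.

For $j<\ell$, write $e=e^+-e^-$, where $e^\pm$ are the prefix sums of the positive and negative parts of $(e_1,e_2-e_1,\dots)$. Both are nonnegative and nondecreasing, and $e^+_M+e^-_M\le2^{j+1}\eta$. Set $c=\eta\lfloor e^+/\eta\rfloor-\eta\lfloor e^-/\eta\rfloor$. Then $\|v-c\|_\infty\le r_{j+1}+\eta=r_j$, so $d_j(v-c)=0$. Moreover, $c$ is a sum of at most $2^{j+1}$ vectors of the form $\pm\eta1_{\{i,\dots,M\}}$. Let $\mathcal C_j$ be the set of such sums, which has size at most $(2M+1)^{2^{j+1}}$. ∎

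Fix $j^*\ge1$ with $D_{j^*}\ge2Mn$. A single instance of Algorithm 1 answers all calls in all rounds. It has accounts $j<j^*$, with $\alpha_j=D_j/4$ and $B_j=2N\kappa(b_j)$.

> **Algorithm 2: Answering a call**
>
> 1. Set $c_{j^*}=0$.
> 2. For $j=j^*-1,\dots,0$, obtain $c_j$ from a query to account $j$. Its prior is uniform on $\mathcal C_j\cup(c_{j+1}+\mathcal C_j)$ and its loss is $g(c)=\frac12\min\{d_j(y-c),d_j(y)\}-D_j/4$.
> 3. Make one more query to account $0$. Its outcomes are *reset* and *keep*, with prior masses $\frac34$ and $\frac14$ and losses $\|y\|_\infty-R$ and $0$.
> 4. Return $\hat y=0$ on *reset* and $\hat y=c_0$ on *keep*.

All these losses have sensitivity at most one.

**Lemma A.4.** *Fix $\xi\le\alpha_0/6$. Consider a call such that at most $N$ calls so far, including this one, are not free. For every coordinate $i$:*

- *(a) If $|\hat y_i|\le2R$, then $|y_i|\le3R$.*
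- *(b) If $\hat y_i>2R$, then $y_i\ge-R$. If $\hat y_i<-2R$, then $y_i\le R$.*
- *(c) If $|y_i|\le R$, then $|\hat y_i|\le2R$ with probability at least $\frac34$ given the past.*

*Proof.* In a free call every outcome of every query has nonpositive loss, so nothing is charged. We show by induction over queries that each query to account $j$ has prediction loss at most $b_j$, and that
$$\min\{d_j(y-c_j),d_j(y)\}\le D_j.\tag{5}$$
A call makes at most two queries to any account, so the first assertion keeps all accounts solvent.

Inequality (5) holds at $j^*$. If it holds at $j+1$, apply Lemma A.3 to $y-c_{j+1}$ or to $y$. This gives a candidate with nonpositive loss, so the prediction loss is at most $b_j$. By Theorem 3.3(2), $g(c_j)<D_j/4$, which gives (5) at $j$. The last query has prediction loss at most $\log4\le b_0$. This completes the induction.

If $\|y\|_\infty\le R$, then (a) and (b) are trivial. In this case *reset* has nonpositive loss, so Theorem 3.3(3) gives (c).

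Otherwise (5) at $j=0$ gives $\|y-c_0\|_\infty\le r_0+\eta=R$. On *keep*, the conclusions of (a), (b), and (c) hold surely by the triangle inequality. On *reset*, $\hat y=0$ and Theorem 3.3(2) gives $\|y\|_\infty<R+\eta/4\le3R$, so they hold again. ∎

### A.4 Proof of Theorem 3.5

Set $N=\lceil(8B+\log\frac2\beta)/\log2\rceil$. For a prior $\mu$, let $Q:(0,1)\to\mathbb R$ be its quantile function. It is nondecreasing and maps the uniform distribution to $\mu$.

> **Algorithm 3: One round of multiple-quantile release**
>
> Start one search per quantile, with cell $[a,b]=[0,1]$ and the function $Q$ of its own prior. For steps $k=1,\dots,N+1$, while some search is running:
>
> 1. Each running search submits $Q(s)$ for $s\in\{a,\frac{a+b}2,b\}\cap(0,1)$, with target rank $\lfloor qn\rfloor$. Pad the combined list to length $M$ by repetition, sort it, and run Algorithm 2.
> 2. If one of a search's points receives $|\hat y|\le2R$, the search releases such a point and stops.
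> 3. Otherwise, if $k=N+1$, it releases $Q(\frac{a+b}2)$ and stops.
> 4. Otherwise it keeps the left half of its cell if its midpoint received $\hat y>2R$, and the right half if $\hat y<-2R$.

**Privacy.** By Lemma A.3, in configurations (i) and (ii) respectively,
$$\sum_j\frac{B_j}{\alpha_j}=O\Big(\frac{N\ell^2}\eta\Big)\qquad\text{and}\qquad\sum_j\frac{B_j}{\alpha_j^2}=O\Big(\frac{N\ell^3}{\eta^2}\Big).$$
Take $\eta=C'N\ell^2/\varepsilon$ or $\eta=C'\sqrt{N\ell^3/\rho}$ for a large absolute constant $C'$. Since $N\ge\log\frac2\beta$, the hypotheses of Theorem 3.3 hold with failure probability $\beta/2$. The data are accessed only through Algorithm 1, so privacy follows. Moreover $3R$ has the form claimed in the theorem.

It remains to fix $\xi\le\alpha_0/6$ and show that, with probability at least $1-\beta/2$, all gaps in rounds with $S_t\le B$ are at most $3R$.

**A truncated execution.** Let $K_t$ be the last step of round $t$ whose call is not free, or zero if there is none. An *overflow* occurs when a non-free call is issued at step $k$ of round $t$ with $K_1+\dots+K_{t-1}+k>N$.

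For the analysis, stop the execution before any round with $S_t>B$. Also stop it at an overflow, counting that call toward $K_t$ but leaving it unanswered. At most $N$ non-free calls are then answered, so Lemma A.4 applies to every answered call.

**The length of one search.** Condition on the history before round $t$, and consider a search with prediction loss $U$. The function $G(s)=\operatorname{rank}_{\mathbf x_t}(Q(s))-\lfloor qn\rfloor$ is nondecreasing, so $I=\{s:|G(s)|\le\tau\}$ is an interval of length $e^{-U}$. By Lemma A.4(b), the cell always satisfies
$$(a=0\ \text{ or }\ G(a)\le R)\qquad\text{and}\qquad(b=1\ \text{ or }\ G(b)\ge-R).$$
Suppose no position submitted at step $k$ has $|G|\le R$. Then $a=0$ or $G(a)<-R$, and $b=1$ or $G(b)>R$. Thus $I$ lies in $(a,b)$ and avoids the midpoint, which gives $e^{-U}\le2^{-k}$.

Let $k_0=\lfloor U/\log2\rfloor$. By Lemma A.4(c), at every step $k>k_0$ the search stops with conditional probability at least $\frac34$. The number $H$ of calls to which it submits therefore satisfies
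$$\Pr\{H\ge k_0+j\}\le4^{1-j}\qquad(j\ge1).$$
Let $E$ be the event that it ever submits a position outside $I$. We claim that
$$\mathbb E[2^H1_E]\le8(e^U-1).\tag{6}$$
If $U\ge\log2$, then
$$\mathbb E2^H\le2^{k_0}\Big(1+\sum_{j\ge1}2^{j-1}4^{1-j}\Big)\le3e^U\le6(e^U-1).$$
If $U<\log2$, then $k_0=0$ and $I\supseteq(p,1-p)$ for $p=1-e^{-U}\le e^U-1$. Positions submitted by step $k$ lie in $[2^{-k},1-2^{-k}]$, so $E$ implies $2^{-H}\le p$. Hence
$$\mathbb E[2^H1_E]\le\sum_{k:\,2^{-k}\le p}2^k4^{1-k}\le8p.$$
This proves (6).

**Summing over rounds.** A non-free call contains a position that lies outside its search's interval. Indexing the searches by $i$, it follows that $2^{K_t}\le1+\sum_i2^{H_i}1_{E_i}$. By (6) and Bernoulli's inequality,
$$\mathbb E[2^{K_t}\mid\text{past}]\le1+8\sum_i(e^{U_{t,i}}-1)\le e^{8W_t}.$$
The loss $W_t$ is determined before round $t$ is answered. So $\prod_{s\le t}2^{K_s}e^{-8W_s}$, frozen when the execution stops, is a nonnegative supermartingale starting at one. At an overflow it exceeds $2^Ne^{-8B}\ge2/\beta$. By Ville's maximal inequality, an overflow has probability at most $\beta/2$.

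Without an overflow, every round with $S_t\le B$ is completed. A point released in line 2 has gap at most $3R$ by Lemma A.4(a). A call at step $N+1$ must be free, so a point released in line 3 has gap at most $\tau$. ∎

## B Section 4 details

### B.1 Packing bounds

**Lemma B.1.** *Suppose $K\ge2$ databases differ pairwise in at most $2g$ records. Suppose also that there are $K$ disjoint output events, each having probability at least $1-\beta\ge\frac34$ on its own database. Let $\Lambda=\log\frac K{3\beta}$. Then $\varepsilon$-DP forces $g\ge\frac\Lambda{2\varepsilon}$, and $\rho$-zCDP forces $g\ge\frac14\sqrt{\Lambda/\rho}$.*

*Proof.* On the first database, some other database's event has probability at most $\beta/(K-1)$. Under $\varepsilon$-DP, group privacy gives $e^{2g\varepsilon}\ge\frac{3(K-1)}{4\beta}\ge e^\Lambda$. Under $\rho$-zCDP, the KL divergence between the two output laws is at most $4g^2\rho$. Applying data processing to that event gives
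$$4g^2\rho\ge\frac34\log\frac{K-1}\beta-\log2\ge\frac14\log\frac{K-1}\beta\ge\frac\Lambda4.\qquad∎$$

*Proof of Theorem 4.1.* Choose $z_{t,0}<\dots<z_{t,k_t}$ so that each cell $(z_{t,a-1},z_{t,a}]$ has $\mu_t$-mass $1/k_t$. For $\sigma\in\prod_t\{1,\dots,k_t\}$, define a database with four fixed groups of individuals. In round $t$, two groups of size $n/2-g$ have values $z_{t,0}$ and $z_{t,k_t}$. Two groups of size $g$ have values $z_{t,\sigma_t-1}$ and $z_{t,\sigma_t}$.

The gap is zero on cell $\sigma_t$ and at least $g$ elsewhere. Hence $U_t=\log k_t$, and an accurate transcript identifies $\sigma$. Apply Lemma B.1 with $K=e^S$. ∎

*Proof of Proposition 4.2.* Use the same groups, with the first two always at $0$ and $1$. In database $s\in\{1,\dots,T\}$, the groups of size $g$ are at $0$ and $\frac13$ in round $s$, and at $0$ and $1$ in all other rounds. Then $S_T=\log3$. With probability at least $\frac34$, we have $o_s\le\frac13$ and $o_t=\frac12$ for all $t\ne s$. Apply Lemma B.1 with $K=T$ and $\beta=\frac14$. ∎

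### B.2 Proof of Theorem 4.3

**Part 1.** Let every query name every account. Take $B_j=2^j$, $\alpha_0=A(0)$, and $\alpha_j=A(2^{j-1})$ for $j\ge1$. By monotonicity,
$$\sum_jB_j/\alpha_j\le4\sum_{k\ge0}1/A(k)\le\varepsilon/200.$$
When the cumulative loss is $S$, the least solvent account has $\alpha_j\le A(S)$. Apply Theorem 3.3.

**Part 2.** Fix $T$. Records lie in $\{-1,0,1\}^T$, and $Y$ denotes their sum. Query $t$ has outcomes $\pm1$, the uniform prior, and loss $g_t(o)=-oY_t/2$. It has sensitivity one and $u_t\le\log2<1$.

Put $r=\lceil1/\varepsilon\rceil\le2/\varepsilon$ and $L_t=\lfloor2A(t)/r\rfloor+1$. Draw $y$ uniformly from $\prod_t\{-L_t,\dots,L_t\}$. For each $v\in\{\pm1\}^T$, independently draw $z_v$ uniformly from $\{0,\dots,Z\}$, where $Z$ is large. Build a database $X(y,z)$ from the following blocks:

- For each $v$, a block of $rZ$ records, of which the first $rz_v$ equal $v$ and the rest are zero.
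- One block of fixed, sufficiently large size, whose contents depend only on $y-\sum_vz_vv$ and whose records sum to $r(y-\sum_vz_vv)$.

Then $Y=ry$. Let $o\in\{\pm1\}^T$ be the transcript. On triples $(y,z,o)$ define the events
$$E=\{y_to_t>-L_t\text{ for all }t\},\qquad E'=\{y_to_t<L_t\text{ for all }t\}.$$
If $y_to_t=-L_t$, then $g_t(o_t)=rL_t/2>A(t)$. So accuracy gives $\Pr E\ge1-\beta$.

Consider the map that keeps $o$, replaces $y$ by $y-o$, and decreases $z_o$ by one. It injects $E\cap\{z_o\ge1\}$ into $E'$. It leaves $y-\sum_vz_vv$ unchanged, so it alters only $r$ records. By group privacy, the image of a triple has at least $e^{-2}$ times the probability of that triple. For large $Z$ we therefore have
$$\Pr(E\cap E')\ge e^{-2}\Big(1-\beta-\frac{2^T}{Z+1}\Big)-\beta\ge\frac1{20}.$$
On the other hand, $E\cap E'$ is the event that $|y_t|<L_t$ for all $t$, which has probability $\prod_t(1-\frac2{2L_t+1})$. Hence
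$$3>\log20\ge\sum_{t\le T}\frac2{2L_t+1}\ge\sum_{t\le T}\frac{r/2}{A(t)+3r/4}\ge\frac1{2\varepsilon}\sum_{t\le T}\frac1{A(t)+2/\varepsilon}.$$
Letting $T\to\infty$ completes the proof. ∎
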